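# Confidence Bands for Functional Time Series with an Unrestricted Common Filter

Claude

*Autonomous unpublished manuscript*

**Abstract:** Simultaneous confidence bands are studied for the mean of a functional moving average that has passed through an unknown scalar filter. The filter has bounded $\ell^2$ norm, and no decay rate is imposed on it. Each of $n$ curves is recorded with noise at $N$ points. The mean lies in a Sobolev ball of integer order $s$, and the trajectories have Matérn-type regularity $H$ with $1/2\le H<s$. The standard error $\tau_n$ of the sample mean can then be estimated from the roughness of the sample mean itself. Given the constants of the model class, this yields a B-spline band that is valid in finite samples for all filters. For $\tau_n\ge 1/n$ its expected width is at most of order
$$\tau_n+N^{-(s-H)}+(nN)^{-2(s-H)/(4s+1)}.$$
A Gaussian example shows that this order is optimal, and that the last two terms must be paid even when the curves are independent. A calibrated band is asymptotically valid under weak conditions on batch means, and it matches the oracle band on short-memory data when $N\gg n^{(4H+1)/\{4(s-H)\}}$. In the Gaussian example, no band has both properties on a coarser grid. If Gaussian trajectories are as smooth as the mean, no band that is valid for all filters shrinks uniformly.

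*Key words and phrases:* B-spline, functional moving average, long memory, minimax lower bound, oracle efficiency, simultaneous confidence band.

## 1. Introduction

A densely recorded functional time series is commonly modelled as
$$Y_{tj}=m(j/N)+\xi_t(j/N)+\varepsilon_{tj},\qquad 1\le t\le n,\quad 1\le j\le N, \tag{1.1}$$
with mean function $m$, stationary centred trajectories $\xi_t$ on $[0,1]$, and measurement errors $\varepsilon_{tj}$. For independent trajectories, simultaneous confidence bands (SCBs) for $m$ were constructed by Degras (2011) and Cao, Yang and Todem (2012). The grid size needed for root-$n$ estimation was found by Cai and Yuan (2011) and, in the supremum norm, by Berger, Hermann and Holzmann (2023).

Li and Yang (2023) obtained an oracle-efficient B-spline SCB when the trajectories follow a functional moving average $X_t=\sum_{r\ge0}A_r\zeta_{t-r}$ with geometrically decaying operators. Short memory is also assumed by Horváth, Kokoszka and Reeder (2013), Chen and Song (2015), Dette and Wu (2021) and Bastian and Kutta (2026). Methods for long memory, such as those of Robinson (2005) and Li, Robinson and Shang (2020), assume a power law instead. For scalar series some restriction of this kind is unavoidable, because a very persistent fluctuation looks like a change of the mean; see Pötscher (2002) and Preinerstorfer and Pötscher (2016).

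Li and Yang argue that $N$ should be free to be arbitrarily large relative to $n$. Their limiting band, however, gains nothing from a finer grid. We ask whether extra grid points can replace their decay condition, and how many are needed. Let
$$\xi_t=\sum_{i\ge0}b_iX_{t-i},\qquad X_t=\sum_{r\ge0}A_r\zeta_{t-r}, \tag{1.2}$$
where the scalar filter $b=(b_i)$ is unknown, square summable, and allowed to depend on $n$. The choice $b=(1,0,\ldots)$ gives their temporal model. Other choices give fractional integration, memory with no power law, or curves that hardly change over the whole sample.

The answer depends on the roughness of the trajectories. A persistent fluctuation inherits this roughness and $m$ does not, so a fine grid can tell them apart. We show that the exact price of leaving $b$ unrestricted is
$$w_n=\big[\min\{N,\ (nN)^{2/(4s+1)}\}\big]^{-(s-H)}. \tag{1.3}$$
This produces a phase transition for inference that lies above the known one for estimation. Our assumptions and those of Li and Yang are not nested. The temporal model is wider, but the trajectories must be rougher than the mean, whereas theirs are equally smooth. Theorem 3(iii) shows that this change is necessary.

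Several ingredients have precedents.

- Estimating a common variance inflation from contrasts that carry no signal is the idea of genomic control (Devlin and Roeder (1999)).
- Learning the dependence among the rows of a data matrix from its columns is studied by Efron (2009) and Hornstein et al. (2019).
- Our roughness statistic is a generalized quadratic variation (Istas and Lang (1997)).
- The resolution $(nN)^{2/(4s+1)}$ comes from minimax testing (Ingster and Suslina (2003)), and bounding width through a testing problem follows Low (1997).

To our knowledge, the bands, the rate (1.3) and the matching lower bounds are new.

Section 2 states the results, and Section 3 gives the decomposition behind them. Section 4 specifies the computation, Section 5 gives examples, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2. Main results

For a finitely supported signed measure $\nu$ on $[0,1]$, write $\nu(f)=\int f\,d\nu$ and $\hat\nu(u)=\int e^{\mathrm iux}d\nu(x)$. Set
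$$f_H(u)=(1+u^2)^{-H-1/2},\qquad |\nu|_H^2=\int_{\mathbb R}|\hat\nu(u)|^2f_H(u)\,du .$$
Thus $|\nu|_H^2$ is the variance of $\nu$ applied to a process with the Matérn covariance $\mathcal K_H(x,x')=\int e^{\mathrm iu(x-x')}f_H(u)\,du$.

Put $\zeta_t^*=\sum_rA_r\zeta_t$. Its covariance $G_\varphi$ is the long-run covariance of $X_t$. For random variables, $\|\cdot\|_p$ is the $L^p$ norm, and for sequences $\|\cdot\|$ is the $\ell^2$ norm. Fix an integer $s\ge1$ and constants $H\in[1/2,s)$, $c_0\ge3$ and $\rho_a\in(0,1)$.

**(C1)** $m\in\mathcal M=\{f:\|f\|_W^2=\int_0^1f^2+\int_0^1(f^{(s)})^2\le c_0\}$.

**(C2)** The $\zeta_t$ are iid, the $A_r\zeta_0$ are centred continuous processes, and for all $\nu$ and $r$,
$$\|\nu(A_r\zeta_0)\|_4\le c_0\rho_a^r|\nu|_H,\qquad \operatorname{Var}\nu(\zeta_0^*)\ge c_0^{-1}|\nu|_H^2 .$$

**(C3)** The $\varepsilon_{tj}$ are independent, centred, and independent of $\{\zeta_t\}$, with $\mathbb E\varepsilon_{tj}^4\le c_0$.

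**(C4)** $\|b\|\le2$.

**Remark 1.** Li and Yang use operators that multiply the $k$th principal component by $a_{rk}$, with $|a_{rk}|\le C\rho_a^r$. In that model, (C2) holds if the scores are independent with bounded fourth moments, $\inf_k|\sum_ra_{rk}|>0$, and the covariance of $\zeta_0$ lies between two positive multiples of $\mathcal K_H$ in the positive definite order. The last condition says that its reproducing kernel space is the Sobolev space of order $H+1/2$. Assumption (C3) allows the error variances to vary arbitrarily within a bound, and (C4) only fixes a scale.

Define
$$\gamma(k)=\sum_ib_ib_{i+|k|},\qquad \tau_k^2=k^{-2}\sum_{t,t'=1}^k\gamma(t-t').$$
Let $Z$ be a centred Gaussian process with covariance $G_\varphi$. Let $Q_{1-\alpha}$ be the $(1-\alpha)$-quantile of $\sup_x|Z(x)|G_\varphi(x,x)^{-1/2}$. The benchmark is the infeasible *oracle band*
$$\bar m(x)\pm\tau_nQ_{1-\alpha}G_\varphi(x,x)^{1/2},\qquad \bar m=m+n^{-1}\sum_{t=1}^n\xi_t. \tag{2.1}$$

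To measure roughness, let $q_0$ be a large integer depending only on $(s,c_0,\rho_a)$, and put
$$q=\max\{q_0,\lceil N(nN)^{-2/(4s+1)}\rceil\},\qquad K=\lfloor N/\{2q(s+2)\}\rfloor. \tag{2.2}$$
For $y\in\mathbb R^N$, $1\le k\le K$ and $e\in\{0,1\}$, define
$$D_k^e(y)=\frac1q\sum_{j=1}^q\sum_{i=0}^{s+1}(-1)^i\binom{s+1}{i}y_{2q(s+2)(k-1)+2qi+2j-e},\qquad T(y)=\frac1K\sum_{k=1}^KD_k^0(y)D_k^1(y).$$
The two factors use the even and the odd points of block $k$, so measurement errors do not bias $T$. Functions are identified with their grid values when needed.

Let $\Pi_Jy$ be the least squares fit to $y$ by splines of order $s+1$ with $J$ equally spaced interior knots. With $Y_t=(Y_{tj})_{j=1}^N$, put
$$\bar Y=n^{-1}\sum_{t=1}^nY_t,\qquad \hat m=\Pi_K\bar Y.$$
The *width* of a band is the largest vertical distance between its endpoints. A band is *honest* if it covers $m$ on all of $[0,1]$ with probability at least $1-\alpha$, for every $m\in\mathcal M$ and every $\|b\|\le2$.

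**Theorem 1.** *For $\alpha\in(0,1)$ there are constants $N_0,C_1,C_2$, depending only on $(\alpha,s,H,c_0,\rho_a)$, such that the following holds under (C1)–(C4) for all $n\ge1$ and $N\ge N_0$. The band*
$$\hat m(x)\pm C_1\{K^HT(\bar Y)_+^{1/2}+w_n+n^{-1}\} \tag{2.3}$$
*is honest, and its expected width is at most $C_2(\tau_n+w_n+n^{-1})$.*

The next band does not use $H$ and can attain the oracle constant. In asymptotic statements $n\to\infty$ and $N=N_n\to\infty$. The law of $\{X_t\}$ is fixed, while $m$, $b$ and the error laws may vary with $n$.

Choose a batch length $B\le n^{1/2}$ and put $l=\lfloor n/B\rfloor$. Let $Y^{(1)},\ldots,Y^{(l)}$ be the averages of $Y_t$ over consecutive batches, and let $Y^{(\cdot)}$ be their mean. For a scalar series with autocovariance $\gamma$, let $\varrho_n^2$ be the average of the $l^2$ squared correlations between its batch means.

**(C5)** $n\tau_n\to\infty$, $\liminf B\tau_B^2>0$ and $\varrho_n\to0$. Moreover $B\to\infty$, unless $A_r=0$ for all $r\ge1$.

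No rate is attached to these limits. Take any $\lambda_n\to\infty$ and set
$$\hat T=\frac1l\sum_{i=1}^lT(Y^{(i)}-Y^{(\cdot)}),\qquad \chi_n=\frac{K^{1/2}}{BNl^{1/2}},\qquad \hat r=\frac{T(\bar Y)_+^{1/2}+\lambda_nK^{-s}}{(\hat T-\lambda_n\chi_n)_+^{1/2}} .$$
Let $\hat G$ be the sample covariance of the smoothed batch means and $\hat Q_{1-\alpha}$ the associated percentile, both defined in Section 4. The *calibrated band* is
$$\hat m(x)\pm\hat r\,\hat Q_{1-\alpha}\hat G(x,x)^{1/2}. \tag{2.4}$$
It is taken to be infinite if a denominator vanishes. The usual batch-means band has $l^{-1/2}$ in place of $\hat r$.

Call a band *asymptotically valid* if the lower limit of its coverage is at least $1-\alpha$ along every sequence $(m,b)$ satisfying (C1), (C4) and (C5). Call it *oracle efficient at* a sequence of filters $b$ if its endpoints are within $o_p(\tau_n)$ of those of (2.1), uniformly in $x$ and in $m\in\mathcal M$.

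**Theorem 2.** *Under (C2) and (C3), the band (2.4) is asymptotically valid. Suppose that (C1)–(C5) hold and*
$$\lambda_nK^{2H+1/2}=o(Nl^{1/2}). \tag{2.5}$$
*Then its half-width is $\tau_nQ_{1-\alpha}G_\varphi(x,x)^{1/2}\{1+o_p(1)\}+O_p(\lambda_nw_n)$, uniformly in $x$. If also $\lambda_nw_n=o(\tau_n)$, it is oracle efficient and its coverage tends to $1-\alpha$.*

For the lower bounds, the *Gaussian model* is any model satisfying (C2) in which the $A_r\zeta_0$ are jointly Gaussian, $G_\varphi=\mathcal K_H$, and the errors are iid $N(0,1)$. An example is given by iid Matérn curves $X_t$. The statistician may know everything except $m$ and $b$. Write $P_{m,b}$ for the law of the data, and let $\alpha<1/2$.

**Theorem 3.** *In the Gaussian model, let $n\ge1$ and $N\ge N_0$. The constants below do not depend on $n$, $N$, $b$ or $\tau$.*

*(i) There is $c>0$ such that, for every honest band and every $\|b\|\le1$,*
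$$\sup_{m\in\mathcal M}P_{m,b}(\text{width}\ge cw_n)\ge(1-2\alpha)/2 .$$

*(ii) For $n^{-1}\le\tau\le1$,*
$$\inf_{\text{honest bands}}\ \sup_{m\in\mathcal M,\ \|b\|\le2,\ \tau_n\le\tau}\mathbb E_{m,b}(\text{width})\asymp\tau+w_n .$$
*The band (2.3) attains this order for all such $\tau$ at once.*

*(iii) Drop the second inequality in (C2), and suppose instead that $G_\varphi$ is any nonzero covariance with $\mathbb E\|Z\|_W^2<\infty$. Then (i) holds with $w_n$ replaced by $1$.*

Part (iii) covers Gaussian trajectories satisfying Assumption (A4) of Li and Yang (2023) with integer smoothness $p^*=s$. For these, no grid size compensates for an unrestricted filter.

The next theorem treats the exact constant. It also shows that the price $w_n$ does not come from letting $b$ vary with $n$. Put $\mathcal B=\{b:b_0=1,\ b_i\ge0,\ \|b\|\le2\}$.

**Theorem 4.** *Consider the Gaussian model.*

*(i) Suppose an asymptotically valid band is oracle efficient at a sequence $b$ that satisfies (C5) and $\|b\|\le1$. Then $w_n=o(\tau_n)$.*

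*(ii) Suppose only that $\liminf_n\inf_{m\in\mathcal M}P_{m,b}(m\text{ is covered})\ge1-\alpha$ for each fixed $b\in\mathcal B$. Then there are a fixed, finitely supported $b\in\mathcal B$ and $c>0$ such that*
$$\limsup_n\ \sup_{m\in\mathcal M}P_{m,b}(\text{width}\ge cw_n)>0 .$$

**Corollary 1.** *Let $b$ satisfy (C5) and $\|b\|\le1$. Assume either that $\tau_n\asymp n^{-1/2}$, or that $H<s/2+1/8$ and $B=n^{o(1)}$. In the Gaussian model, an asymptotically valid band that is oracle efficient at $b$ exists if and only if $w_n=o(\tau_n)$. For $\tau_n\asymp n^{-1/2}$ this condition is*
$$N\big/n^{(4H+1)/\{4(s-H)\}}\to\infty. \tag{2.6}$$
*Sufficiency holds in every model satisfying (C2) and (C3).*

## 3. Decomposition

Put $\xi_t^*=\sum_ib_i\zeta^*_{t-i}$. Its sample mean equals $\tau_nW$, where $W=\sum_ic_i\zeta_i^*$ for a deterministic unit vector $c$. Hence $W$ has covariance $G_\varphi$ whatever the filter. With $R=\sum_{t=1}^n(\xi_t-\xi_t^*)$ and $\bar\varepsilon$ the average error vector,
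$$\bar Y=m+\tau_nW+n^{-1}R+\bar\varepsilon. \tag{3.1}$$
The term $R$ telescopes and stays bounded, as in Phillips and Solo (1992).

Let $\mu=\mathbb ET(\zeta_0^*)$, which has order $K^{-2H}$. The second term of (3.1) contributes about $\tau_n^2\mu$ to $T(\bar Y)$. The mean contributes $O(K^{-2s})$, and the errors contribute $O_p\{K^{1/2}/(nN)\}$. The choice (2.2) balances the last two orders as far as the grid permits. For large $N$ it gives
$$K^{H-s}\asymp w_n,\qquad q\asymp N/K,\qquad K^{2s+1/2}\le nN, \tag{3.2}$$
and $K\to\infty$ as $N\to\infty$, uniformly in $n$.

**Proposition 1.** *Put $\tilde\tau=\{T(\bar Y)_+/\mu\}^{1/2}$. Under (C1)–(C4), for all $n$ and all sufficiently large $N$,*
$$\mathbb E|\tilde\tau-\tau_n|\le C\{\tau_nK^{-1/2}+(\tau_n/n)^{1/2}+w_n+n^{-1}\}, \tag{3.3}$$
$$\mathbb E\|\hat m-m-\tau_nW\|_\infty\le C(\tau_nK^{-1/5}+w_n+n^{-1}). \tag{3.4}$$
*The constant $C$ and the lower limit on $N$ depend only on $(s,H,c_0,\rho_a)$.*

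The batch statistic $\hat T$ estimates $\tau_B^2\mu$, and $\hat G$ estimates $\tau_B^2G_\varphi$. The unknown $\tau_B$ and $\mu$ therefore cancel in (2.4).

## 4. Implementation

### 4.1 Knots selection

The integer $K$ in (2.2) is both the number of knots of $\hat m$ and the number of blocks in $T$. It depends on neither $H$ nor $b$. The batch means are smoothed with $J'=\lfloor N^{1/2}\rfloor$ knots. The sequence $\lambda_n$ may grow arbitrarily slowly.

### 4.2 Covariance estimation

Put $\hat\delta_i=\Pi_{J'}(Y^{(i)}-Y^{(\cdot)})$ and
$$\hat G(x,x')=l^{-1}\sum_{i=1}^l\hat\delta_i(x)\hat\delta_i(x').$$

### 4.3 Estimating the percentile

Let $g_1,\ldots,g_l$ be iid $N(0,1)$ variables independent of the data, and put $\hat Z=l^{-1/2}\sum_ig_i\hat\delta_i$. Then $\hat Q_{1-\alpha}$ is the conditional $(1-\alpha)$-quantile, given the data, of $\sup_x|\hat Z(x)|\hat G(x,x)^{-1/2}$.

## 5. Examples

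**Short memory.** For $b=(1,0,\ldots)$ one has $\tau_k^2=1/k$ and $\varrho_n^2=1/l$. So (C5) holds for any $B\to\infty$, including Li and Yang's choice $\lfloor n^{1/5}\rfloor$. At their default smoothness $s=4$, condition (2.6) is as follows.

| $H$ | $1/2$ | $3/2$ | $5/2$ | $7/2$ |
|---|---|---|---|---|
| $N\gg$ | $n^{3/14}$ | $n^{7/10}$ | $n^{11/6}$ | $n^{15/2}$ |

For comparison, $\mathcal M$ lies in a Hölder ball of order $7/2$. With independent curves, root-$n$ estimation in the supremum norm then needs only about $n^{1/7}$ points, up to logarithms (Berger, Hermann and Holzmann (2023)).

**Fractional integration.** Suppose $\gamma(k)\asymp(1+|k|)^{2d-1}$ with $0<d<1/2$. Then $\tau_k\asymp k^{d-1/2}$, and (C5) holds for any $B\to\infty$ with $B\le n^{1/2}$. The batch-means band has width of order $\tau_Bl^{-1/2}\asymp\tau_nl^{-d}$, which is too small. The band (2.4) is valid without an estimate of $d$.

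**No decay rate.** Suppose $A_r=0$ for $r\ge1$, so that all principal components share their moving average coefficients, as in Li and Yang's simulations. Take $B=1$. Every fixed square summable filter has $\gamma(k)\to0$, so (C5) reduces to $n\tau_n\to\infty$. This is the condition of Ibragimov's central limit theorem for linear processes (Ibragimov and Linnik (1971), Theorem 18.6.5). When $w_n=o(\tau_n)$, inequality (3.3) recovers the unknown normalization in that theorem, up to the factor $\mu$, which does not depend on the filter.

## 6. Concluding remarks

Resolution within curves can substitute for a decay assumption across curves, and (1.3) gives the exact rate of exchange.

The unrestricted part of the memory must be common to the whole curve. Suppose one may add an independent Gaussian series that is constant in $x$ and has its own arbitrary filter. Then the proof of Theorem 3(iii), with $Z$ constant in $x$, rules out uniformly shrinking honest bands.

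The lower bounds are proved for Sobolev balls, and the same exact order is not claimed for Hölder balls. The range $H<1/2$ is not treated. When $H\ge s/2+1/8$ and the memory is long, (2.5) may be an additional restriction, and we do not know whether it is needed. No numerical study is reported.

## Appendix

### A.1 Preliminaries

Constants $c,C$ do not depend on $n,N,m,b$ and may change from line to line. Let $\|f\|_*$ be the supremum norm plus the $1/5$-Hölder seminorm. Let $T(y,y')$ be the symmetric bilinear form of $T$. Put $|y|_D^2=K^{-1}\sum_{k,e}D_k^e(y)^2$, so that $|T(y,y')|\le|y|_D|y'|_D$.

**Lemma A.1.** *Let $V=\sum_ic_i\zeta_i^*$ with $\|c\|\le1$, or let $V=\sum_{t\in I}(\xi_t-\xi_t^*)$ for a finite interval $I$. Then*
$$\|\nu(V)\|_4\le C|\nu|_H\quad\text{for all }\nu. \tag{A.1}$$
*Any continuous process satisfying (A.1) has $\mathbb E\|V\|_*^4\le C$. The weights of $W$ in (3.1) satisfy $\sum_ic_i^4\le8/(n\tau_n)$.*

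PROOF. For independent centred variables $U_i$,
$$\Big\|\sum c_iU_i\Big\|_4\le3^{1/4}\|c\|\sup_i\|U_i\|_4.$$
With (C2), this gives (A.1) in the first case.

Put $\xi_t^{[r]}=\sum_ib_iA_r\zeta_{t-i}$. Then $\xi_t=\sum_r\xi^{[r]}_{t-r}$ and $\xi^*_t=\sum_r\xi^{[r]}_t$. In the sum over $I$, at most $2r$ terms with index $r$ remain after cancellation. Each has $\|\nu(\xi_t^{[r]})\|_4\le C\rho_a^r|\nu|_H$, which proves the second case.

Since $H\ge1/2$, we have $|\delta_x-\delta_{x'}|_H^2\le C|x-x'|$. So (A.1) gives $\mathbb E|V(x)-V(x')|^4\le C|x-x'|^2$, and Kolmogorov's continuity theorem bounds $\mathbb E\|V\|_*^4$. The same bounds show that all these series converge in $L^4(C[0,1])$.

The last claim is Ibragimov's argument. Put $d_i=\sum_{t=1}^nb_{t-i}$, with $b_i=0$ for $i<0$. Then $\|d\|=n\tau_n$, $c=d/\|d\|$, and $\|(d_i-d_{i-1})_i\|\le2\|b\|\le4$. Hence
$$\max_i d_i^2\le\sum_i|d_i^2-d_{i-1}^2|\le8\|d\|,$$
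and $\sum c_i^4\le\max c_i^2\le8/(n\tau_n)$. ∎

**Lemma A.2.** *For $m\in\mathcal M$ and $x\in\mathbb R^K$,*
$$|m|_D\le CK^{-s},\qquad \Big|\sum_kx_kD_k^e\Big|_H^2\le CK^{-2H}\|x\|^2 .$$
*If $q_0$ is large enough, then $\mu\asymp K^{-2H}$.*

PROOF. Put $h=2q/N\asymp1/K$. A difference of order $s$ and step $h$ is bounded by $h^{s-1}\int|m^{(s)}|$, the integral being over its span. Thus $D_k^e(m)^2\le Ch^{2s-1}\int_{I_k}(m^{(s)})^2$, where $I_k$ is the $k$th block interval. Summing over $k$ gives the first bound.

Direct calculation gives
$$|\hat D_k^e(u)|=|2\sin(uh/2)|^{s+1}\frac{|\sin(uh/2)|}{q|\sin(u/N)|}\le C\min(1,|uh|)^{s+1}. \tag{A.2}$$
Moreover,
$$\min(1,|uh|)^{2s+2}f_H(u)\le Ch^{2H+1}(1+|uh|)^{-2H-1}.$$
The transform of $\sum_kx_kD_k^e$ is $\hat D_1^e$ times a trigonometric polynomial with period $2\pi/\{(s+2)h\}$ and mean square $\|x\|^2$. Integrating one period at a time gives the second bound, and hence $\mu\le CK^{-2H}$.

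For the lower bound on $\mu$, write $D_k^0D_k^1=(D^+)^2-(D^-)^2$ with $D^\pm=(D_k^0\pm D_k^1)/2$. The moduli $|\hat D^+|$ and $|\hat D^-|$ equal $|\hat D_k^0|$ times $|\cos\{u/(2N)\}|$ and $|\sin\{u/(2N)\}|$, respectively.

By (A.2), $|\hat D^+|\ge c$ on $[1/h,2/h]$, so $|D^+|_H^2\ge ch^{2H}$. Also $|\hat D^-(u)|\le Cq^{-1}\min(1,|uh|)^{s+1}$ for $|u|\le N$, and $|\hat D^-|\le C$ everywhere. Therefore
$$|D^-|_H^2\le C(h^{2H}q^{-2}+N^{-2H})\le Ch^{2H}/q .$$
Now (C2) gives $\mu\ge(c-C/q)h^{2H}$. These two constants are uniform over $H\in[1/2,s]$, so $q_0$ can be chosen independently of $H$. ∎

**Lemma A.3.** *Let $\epsilon\in\mathbb R^N$ have independent centred coordinates with $\|\epsilon_j\|_4\le\sigma$, and let $y$ be deterministic. Then $\mathbb ET(\epsilon)=0$,*
$$\|T(\epsilon)\|_2\le C\sigma^2K^{1/2}/N,\qquad\|T(y,\epsilon)\|_2\le C\sigma|y|_DN^{-1/2}.$$
*If $J\ge1$ and $N/J$ exceeds a constant depending on $s$, then*
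$$\mathbb E\|\Pi_J\epsilon\|_\infty^4\le C\sigma^4J^3/N^2,\qquad \|\Pi_Jf-f\|_\infty\le CJ^{-1/5}\|f\|_*,$$
*and $\|\Pi_Jm-m\|_\infty\le CJ^{1/2-s}$ for $m\in\mathcal M$.*

PROOF. The $2K$ variables $D_k^e(\epsilon)$ are independent and centred, with variances at most $C\sigma^2K/N$. This proves the claims about $T$.

The $L^2$ Gram matrix of the B-splines $\{\beta_k\}$ has an inverse whose maximum row sum norm is at most $CJ$ (Demko (1977)). The empirical Gram matrix differs from it by $O(1/N)$ in that norm, since both are banded and $\beta_k\beta_{k'}$ has bounded variation. So the empirical inverse obeys the same bound when $N/J$ is large, and
$$\|\Pi_Jy\|_\infty\le CJ\max_k\Big|N^{-1}\sum_j\beta_k(j/N)y_j\Big|\le C\max_j|y_j| .$$
For $y=\epsilon$, each of the $O(J)$ averages has fourth moment at most $C\sigma^4(NJ)^{-2}$. This gives the bound on $\Pi_J\epsilon$.

Since $\Pi_J$ is bounded and reproduces splines, its error is at most a constant times the best uniform approximation error. The remaining claims follow from Jackson's inequality for splines (de Boor (2001), Chapter XII), because $m^{(s-1)}$ is $1/2$-Hölder. ∎

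An average of $k$ error vectors satisfies Lemma A.3 with $\sigma\le Ck^{-1/2}$. We take $q_0$ large enough for the lemma to apply with $J=K$.

**Lemma A.4.** *Let $W_i=\sum_jc_j^{(i)}\zeta_j^*$ with $\|c^{(i)}\|=1$ for $1\le i\le l$, and put $\Omega=l^{-1}\sum_ic^{(i)}c^{(i)\top}$. Then $l^{-1}\sum_iT(W_i)$ has mean $\mu$ and variance at most*
$$C\mu^2\Big(\sum_j\Omega_{jj}^2+K^{-1}\|\Omega\|_F^2\Big),$$
*where $\|\cdot\|_F$ is the Frobenius norm. Also, $l^{-1}\sum_iW_i(x)W_i(x')$ has mean $G_\varphi(x,x')$ and variance at most $C\|\Omega\|_F^2$.*

PROOF. The first average equals $\sum_{j,j'}\Omega_{jj'}T(\zeta_j^*,\zeta_{j'}^*)$, and $\Omega$ has trace one. Terms indexed by distinct unordered pairs are uncorrelated. Lemmas A.1 and A.2 give $\mathbb ET(\zeta_0^*)^2\le C\mu^2$.

By Lemma A.2, the covariance matrix of the $2K$ contrasts $D_k^e(\zeta_0^*)$ has operator norm at most $C\mu$. The matrix of $T$ in these coordinates has norm $1/(2K)$. Hence $\mathbb ET(\zeta_0^*,\zeta_1^*)^2\le C\mu^2/K$, which proves the first claim. The second follows from the same expansion and $\sup_x\mathbb E\zeta_0^*(x)^4\le C$. ∎

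### A.2 Proofs of Proposition 1 and Theorem 1

Put $w'=w_n+n^{-1}$. Lemmas A.1 and A.2 give
$$\big\||W|_D\big\|_2\le C\mu^{1/2},\qquad \big\||m+R/n|_D\big\|_2\le C\mu^{1/2}w'.$$
By (3.2), both $K^{1/2}/(nN)$ and $1/(nN)$ are at most $K^{-2s}\le C\mu w_n^2$. Expand $T(\bar Y)$ by (3.1), and apply Lemma A.3 conditionally on the trajectories. This yields
$$\mathbb E|T(\bar Y)-\tau_n^2T(W)|\le C\mu(\tau_nw'+w'^2).$$
Lemma A.4 with $l=1$, together with the last part of Lemma A.1, then gives
$$\mathbb E|\tilde\tau^2-\tau_n^2|\le C(\tau_n^2K^{-1/2}+\tau_n^{3/2}n^{-1/2}+\tau_nw'+w'^2).$$
If $\tau_n\ge w'$, use $|\tilde\tau-\tau_n|\le|\tilde\tau^2-\tau_n^2|/\tau_n$. Otherwise the right side is at most $Cw'^2$, and we use $|\tilde\tau-\tau_n|\le|\tilde\tau^2-\tau_n^2|^{1/2}$. This proves (3.3).

For (3.4), apply $\Pi_K$ to (3.1) and use Lemmas A.1 and A.3. The bias from $m$ is $O(K^{1/2-s})$. The error term has order $K^{3/4}(nN)^{-1/2}\le K^{1/2-s}$. Both are $O(w_n)$ because $H\ge1/2$. Proposition 1 follows.

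For Theorem 1, use $(\tau_n/n)^{1/2}\le\delta\tau_n+1/(\delta n)$ in (3.3). Choose $\delta$ small and $N_0$ large. By Markov's inequality, with probability at least $1-\alpha/2$,
$$\tau_n\le2\tilde\tau+Cw'.$$
By (3.4) and $\mathbb E\|W\|_\infty\le C$, with probability at least $1-\alpha/2$,
$$\|\hat m-m\|_\infty\le C(\tau_n+w').$$
Since $\tilde\tau\asymp K^HT(\bar Y)_+^{1/2}$, the band is honest for large $C_1$. The bound on its expected width follows from (3.3). ∎

### A.3 Proof of Theorem 2

As in (3.1), write
$$Y^{(i)}=m+\tau_BS_i+\varepsilon^{(i)},\qquad S_i=W_i+\kappa_nR_i .$$
Here $W_i$ is as in Lemma A.4 and $R_i$ satisfies (A.1). We have $\kappa_n=1/(B\tau_B)$ in general, and may take $\kappa_n=0$ when $A_r=0$ for $r\ge1$. By (C5), $\kappa_n\to0$.

The inner products $\langle c^{(i)},c^{(i')}\rangle$ are the batch correlations in the definition of $\varrho_n$. Consequently
$$\|\Omega\|_F=\varrho_n,\qquad\Big\|l^{-1}\sum_ic^{(i)}\Big\|^2\le\varrho_n. \tag{A.3}$$

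*Step 1: the denominator.* Let $\bar S=l^{-1}\sum_iS_i$. Lemmas A.1, A.2 and A.4, with (A.3), give
$$l^{-1}\sum_iT(S_i-\bar S)=l^{-1}\sum_iT(S_i)-T(\bar S)=\mu\{1+o_p(1)\}.$$
The $\varepsilon^{(i)}$ are independent across batches. By Lemma A.3, the part of $\hat T$ that is quadratic in the errors is $O_p(\chi_n)$. The cross term is
$$O_p\big[\{\tau_B^2\mu/(lBN)\}^{1/2}\big]=O_p\big\{(\tau_B^2\mu\chi_n)^{1/2}(Kl)^{-1/4}\big\}=o_p(\tau_B^2\mu+\chi_n).$$
Thus $\hat T=\tau_B^2\mu\{1+o_p(1)\}+O_p(\chi_n)$, and
$$(\hat T-\lambda_n\chi_n)_+\le\tau_B^2\mu\{1+o_p(1)\}. \tag{A.4}$$
Under (2.5), $\lambda_n\chi_n=o(\tau_B^2\mu)$, so (A.4) holds with equality.

*Step 2: the covariance.* Lemmas A.1 and A.3 and $\liminf B\tau_B^2>0$ give, uniformly in $i$,
$$\mathbb E\|\tau_B^{-1}\Pi_{J'}(Y^{(i)}-m)-W_i\|_\infty^2=O(J'^{-2/5}+\kappa_n^2+J'^{3/2}/N)=o(1).$$
By (A.3), $\|l^{-1}\sum_iW_i\|_\infty=o_p(1)$. By Lemma A.4, $l^{-1}\sum_iW_i(x)W_i(x')$ converges in probability to $G_\varphi(x,x')$ at each point. Its $1/5$-Hölder norm has bounded expectation, so the convergence is uniform. Therefore
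$$\|\tau_B^{-2}\hat G-G_\varphi\|_\infty=o_p(1). \tag{A.5}$$
Note that $\inf_xG_\varphi(x,x)>0$, by (C2) with $\nu=\delta_x$.

*Step 3: the percentile.* Put $S^g=l^{-1/2}\sum_i(g_i-\bar g)S_i$, where $\bar g$ is the mean of the $g_i$. Conditioning on the $S_i$ gives
$$\mathbb E\nu(S^g)^4\le3\,\mathbb E\Big\{l^{-1}\sum_i\nu(S_i)^2\Big\}^2\le C|\nu|_H^4.$$
Hence $\|S^g\|_*=O_p(1)$. Lemma A.3, applied conditionally on the $g_i$, gives $\|\hat Z/\tau_B-S^g\|_\infty=o_p(1)$. Thus $\hat Z/\tau_B$ is asymptotically equicontinuous.

By (A.5), its conditional finite-dimensional laws converge in probability to those of $Z$. So its conditional law converges weakly in $C[0,1]$, in probability.

The distribution function of a norm of a nonzero centred Gaussian element of a separable Banach space is log-concave on $(0,\infty)$, with values in $(0,1)$; see Bogachev (1998). It is therefore continuous and strictly increasing there. It follows that $\hat Q_{1-\alpha}\to Q_{1-\alpha}$ in probability.

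*Step 4: coverage.* Since $n\tau_n\to\infty$, Lemma A.1 and Lyapunov's theorem give $W\Rightarrow Z$ in $C[0,1]$. Proposition 1 gives
$$\tilde\tau=\tau_n\{1+o_p(1)\}+O_p(w_n),\qquad\|\hat m-m-\tau_nW\|_\infty=o_p(\tau_n)+O_p(w_n).$$
Also $K^{-s}\mu^{-1/2}\asymp w_n$. By (A.4), (A.5) and Step 3, with probability tending to one the half-width is, for all $x$, at least
$$\{1+o_p(1)\}\,Q_{1-\alpha}G_\varphi(x,x)^{1/2}(\tau_n+c\lambda_nw_n).$$
The term $\lambda_nw_n$ absorbs the $O_p(w_n)$ error, which proves asymptotic validity.

Under (2.5), equality in (A.4) gives the stated half-width. Finally, $\|\bar m-m-\tau_nW\|_\infty=O_p(1/n)=o_p(\tau_n)$. This yields the last assertion when $\lambda_nw_n=o(\tau_n)$. ∎

### A.4 Proofs of Theorems 3 and 4

The construction hides a fluctuation that is nearly constant in time. Its low frequencies are absorbed by the mean, and its high frequencies by the errors.

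On $[-\pi N,\pi N]$ define the aliased spectral density $f^N(u)=\sum_{k\in\mathbb Z}f_H(u+2\pi Nk)$. On that interval, $f_H\le f^N\le Cf_H$. Put
$$\Lambda=\min\{\pi N,(nN)^{2/(4s+1)}\},\qquad\text{so that}\quad\Lambda^{H-s}\asymp w_n.$$
Let $Z_1$ and $Z_2$ be centred stationary Gaussian processes with spectral densities $f^N1\{|u|\le\Lambda\}$ and $f^N1\{\Lambda<|u|\le\pi N\}$. Take them independent of each other and of everything else. On the grid, $Z_1+Z_2$ has covariance $\mathcal K_H$.

For a filter $b$ and $v>0$, let $P_0$ and $P_1$ be the joint laws of $(Y,\xi,Z_1)$ when, respectively,
$$Y_{tj}=vZ_1(j/N)+\xi_t(j/N)+\varepsilon_{tj},\qquad Y_{tj}=v(Z_1+Z_2)(j/N)+\xi_t(j/N)+\varepsilon_{tj}.$$
Thus $P_0$ is the model with filter $b$ and random mean $vZ_1$. Let $u_M$ be the filter equal to $M^{-1/2}$ on $\{M,\ldots,2M-1\}$ and zero elsewhere.

**Lemma A.5.** *Let $v\le\eta w_n$, where $\eta>0$ is a sufficiently small constant.*

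*(a) For fixed $n$ and $N$, the law $P_{0,\,b+vu_M}$ converges in total variation, as $M\to\infty$, to the law of $Y$ under $P_1$.*

*(b) $\int(dP_1/dP_0)^2dP_0\le1+C\eta^4$.*

*(c) $P(vZ_1\notin\mathcal M)\le C\eta^2$, and this probability tends to zero as $N\to\infty$.*

PROOF. (a) The vector $u_M$ and its fixed shifts tend weakly to zero, while their inner products with each other tend to one. So the autocovariance of $b+vu_M$ tends to $\gamma(k)+v^2$ at each lag. Now
$$\operatorname{Cov}\{\xi_t(x),\xi_{t'}(x')\}=\sum_{r,r'}\gamma(t-r-t'+r')\operatorname{Cov}\{A_r\zeta_0(x),A_{r'}\zeta_0(x')\}.$$
By dominated convergence, the change of filter adds $v^2G_\varphi(x,x')$ in the limit. The data are finite-dimensional Gaussian vectors with covariance at least the identity. Convergence of their covariances therefore implies convergence in total variation.

(b) Given $(\xi,Z_1)$, the two laws of $Y$ are Gaussian with the same mean. Their covariances are $I$ and $I+E$, where $E=v^2\mathbf 1\mathbf 1^\top\otimes\Gamma$ and $\Gamma$ is the covariance matrix of $Z_2$ on the grid.

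If $\Lambda=\pi N$, then $E=0$. Otherwise Parseval's identity gives
$$\|\Gamma\|_F^2\le2\pi N^2\int_{\Lambda<|u|\le\pi N}(f^N)^2\le CN^2\Lambda^{-4H-1}.$$
Hence $\|E\|_F^2\le C\eta^4(nN)^2\Lambda^{-4s-1}=C\eta^4$. The integral in (b) equals $\det(I-E^2)^{-1/2}$, and the claim follows.

(c) We have
$$\mathbb E\|vZ_1\|_W^2=v^2\int_{|u|\le\Lambda}(1+u^{2s})f^N\le Cv^2\Lambda^{2(s-H)}\le C\eta^2.$$
By the Gaussian fourth moment formula and Parseval's identity,
$$\operatorname{Var}\|vZ_1\|_W^2\le Cv^4\int_{|u|\le\Lambda}(1+u^{4s})f_H^2\le Cv^4\{\Lambda^{4(s-H)-1}+\log(2\Lambda)\}\to0 .$$
Markov's and Chebyshev's inequalities complete the proof. ∎

By (b), the total variation distance between $P_0$ and $P_1$ is at most $C\eta^2$. Moreover, $P_1$ is contiguous to $P_0$.

**Proof of Theorem 3.** (i) Take $v=\eta w_n$. The filters $b+vu_M$ satisfy (C4). By honesty and Lemma A.5(a), the band contains the zero function with $P_1$-probability at least $1-\alpha$. It therefore does so with $P_0$-probability at least $1-\alpha-C\eta^2$.

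By honesty and Lemma A.5(c), with $P_0$-probability at least $1-\alpha-C\eta^2$, the function $vZ_1$ lies both in $\mathcal M$ and in the band. When both events occur, the width is at least $v|Z_1(0)|$. The variance of $Z_1(0)$ is at least $\int_{-1}^1f_H$. So
$$P_0(vZ_1\in\mathcal M,\ \text{width}\ge\eta v)\ge1-2\alpha-C\eta .$$
Choose $\eta$ small, and bound the average over the random mean by the supremum over $\mathcal M$.

(ii) Theorem 1 gives the upper bound. For the lower bound take $b=(\tau/2)u_M$, for which $\tau_n\le\|b\|=\tau/2$. Part (i) supplies the term $w_n$.

For the term $\tau$, apply Fourier inversion to a smooth compactly supported function equal to one on $[0,1]$. This gives $|\nu(1)|\le C|\nu|_H$. As $M\to\infty$, the covariance $\Sigma$ of the data tends to $I+(\tau^2/4)\mathbf 1\mathbf 1^\top\otimes\mathcal K_H$. Hence $\mathbf 1^\top\Sigma^{-1}\mathbf 1\le C\tau^{-2}$ for large $M$.

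The laws with constant means $0$ and $\eta\tau$ are then within $C\eta$ in total variation. Under the first, an honest band contains both constants with probability at least $1-2\alpha-C\eta$. Its expected width is thus at least $c\tau$.

(iii) Repeat the proof of (i) with $Z_1=Z$, $Z_2=0$ and $v=\eta$, evaluating at a point where $G_\varphi(x,x)>0$. Here $P_0=P_1$, and Lemma A.5(a) is unchanged. Markov's inequality gives $P(vZ\notin\mathcal M)\le C\eta^2$. ∎

**Proof of Theorem 4.** (i) Suppose that $w_n\ge\delta\tau_n$ along a subsequence, for some $\delta>0$. Work along it and put $v=\eta\delta\tau_n$. Let $b'=b+vu_M$, where $M=M_n$ is so large that both of the following hold:

- the total variation error in Lemma A.5(a) is $o(1)$;
- the autocovariances of $b'$ at lags up to $n$ are uniformly within $o(\tau_n^2)$ of $\gamma+v^2$.

By (A.3) and $B\le n^{1/2}$,
$$\tau_n\le\varrho_n^{1/2}\tau_B+2B/n=o(\tau_B).$$
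Passing from $b$ to $b'$ therefore changes the batch covariances by $o(\tau_B^2)$. It also multiplies $\tau_n^2$ by $1+\eta^2\delta^2+o(1)$. Hence $b'$ satisfies (C4) and (C5).

Write $\bar\xi=n^{-1}\sum_t\xi_t$. By oracle efficiency and Lemma A.5(c), the endpoints of the band under $P_0$ are
$$vZ_1(x)+\bar\xi(x)\pm\tau_nQ_{1-\alpha}G_\varphi(x,x)^{1/2}+o_p(\tau_n).$$
By contiguity, the same holds under $P_1$.

The finite-dimensional laws of $(vZ_1+\bar\xi)/\tau_n$ converge to those of $(1+\eta^2\delta^2)^{1/2}Z$. Restrict coverage to a finite set of points, and then let that set increase to a dense one. This gives
$$\limsup P_{0,b'}(0\text{ is covered})\le P\Big\{(1+\eta^2\delta^2)^{1/2}\sup_x\frac{|Z(x)|}{G_\varphi(x,x)^{1/2}}\le Q_{1-\alpha}\Big\}<1-\alpha .$$
This contradicts asymptotic validity.

(ii) Suppose the conclusion fails. Then, at every finitely supported $b\in\mathcal B$, the width is $o_p(w_n)$ uniformly over $\mathcal M$. Define
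$$\mathcal U_k=\{b\in\mathcal B:\ P_{0,b}(0\text{ is covered})<1/2\ \text{ for some }n\ge k\}.$$
For fixed $n$, the law $P_{0,b}$ is continuous in total variation as a function of $b\in\ell^2$. So $\mathcal U_k$ is open in the complete metric space $\mathcal B$.

To see that it is dense, take a finitely supported $b\in\mathcal B$ with $\|b\|<2$, and put $v=\eta w_n$. Under $P_0$ the band contains $vZ_1$ with probability at least $1-\alpha-o(1)$. Its width is smaller than $v|Z_1(0)|$ with probability tending to one. Hence
$$P_1(0\text{ is covered})\le\alpha+C\eta^2+o(1)<1/2$$
for small $\eta$ and large $n$. By Lemma A.5(a), $b+vu_M\in\mathcal U_k$ for large $n$ and $M$. This filter is at distance $\eta w_n\to0$ from $b$, and such $b$ are dense in $\mathcal B$.

Baire's theorem now provides a fixed $b\in\bigcap_k\mathcal U_k$. At this filter the lower limit of the coverage is at most $1/2<1-\alpha$, a contradiction. ∎

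### A.5 Proof of Corollary 1

Necessity is Theorem 4(i). For sufficiency, choose $\lambda_n\to\infty$ with $\lambda_n=n^{o(1)}$ and $\lambda_nw_n=o(\tau_n)$. By Theorem 2 it remains to check (2.5).

If $\tau_n\asymp n^{-1/2}$, then (3.2) gives
$$\lambda_nK^{2H+1/2}\le C\lambda_nw_n^2\,nN=o(N).$$
If $H<s/2+1/8$, put $\vartheta=4H/(4s+1)<1/2$. Then $K^{2H+1/2}\le(nN)^\vartheta N^{1/2}$, and (2.5) follows from $B=n^{o(1)}$.

Finally, $w_n=o(n^{-1/2})$ holds exactly when
$$N\gg n^{1/\{2(s-H)\}}\quad\text{and}\quad nN\gg n^{(4s+1)/\{4(s-H)\}}.$$
The second condition is (2.6), and it implies the first because $H\ge1/2$. ∎
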